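\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{Short convergence proofs for proximal-gradient algorithms\\
in fractional programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We give short, self-contained proofs of the convergence theorems of Bo\c{t} and
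Csetnek for minimizing a convex function divided by a smooth concave or convex
one. All of them follow from one inequality, evaluated at different test points.
For a concave denominator, testing at a solution gives the convergence rate and
the weak convergence of the iterates. For a convex denominator, testing at a
point of the next sublevel set shows that a step is never much longer than the
distance to that set. Under the Kurdyka-\L{}ojasiewicz property these distances
are bounded by the terms of a telescoping series, so the iterates converge.
No subgradient at an iterate is ever computed, and the interiority assumptions
of the original theorems are not needed.
\vspace{1ex}

\noindent\textbf{Key Words.} fractional programming, proximal-gradient algorithm,
convergence rate, sublevel set, Kurdyka-\L{}ojasiewicz property
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C26, 90C32

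\section{Introduction and preliminaries}

Let $S$ be a closed convex subset of a real Hilbert space $\HH$. We study the
fractional program
\begin{equation}\label{prob}
\ol\theta:=\inf_{x\in S}\frac{f(x)}{g(x)}
\end{equation}
under the following standing assumptions. The function
$f:\HH\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and nonnegative on
$S$, with $S\cap\dom f\neq\emptyset$. The function $g:\HH\to\R$ is continuously
Fr\'echet differentiable, and $0<g\le M$ on $S$ for a constant $M$. We denote by
$h$ the function equal to $f/g$ on $S$ and to $+\infty$ elsewhere.

Dinkelbach's method \cite{dinkelbach} minimizes $f-\theta_k g$ over $S$ at every
iteration, $\theta_k$ being the current value of the ratio. Bo\c{t} and Csetnek
\cite{bc} replaced this subproblem by a single proximal-gradient step. Given
$x^0\in\dom h$ and step sizes $\eta_k>0$, they set, for $k\ge1$,
\begin{equation}\label{iter}
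\theta_k:=h(x^{k-1}),\qquad
x^k:=\argmin_{x\in S}\Big[f(x)+\frac{1}{2\eta_k}
\big\|x-x^{k-1}-\theta_k\eta_k\nabla g(x^{k-1})\big\|^2\Big].
\end{equation}
For concave $g$ they obtained an $O(1/k)$ rate and weak convergence to a solution
\cite[Theorem~7]{bc}. For convex $g$ they described the cluster points
\cite[Theorem~10]{bc} and proved that the whole sequence converges when $h$ has
the Kurdyka-\L{}ojasiewicz (KL) property \cite[Theorem~15]{bc}. We reprove all
three statements, as Theorems \ref{th-concave}, \ref{th-cluster} and
\ref{th-main}. The main simplification concerns the last one.

The proofs we know of that theorem and of its later variants share one plan: find
a subgradient at $x^k$, bound it in terms of the previous step, and combine this
\emph{relative error} estimate with the KL inequality to get a recursion between
consecutive step lengths. In \cite{bc} this takes a product rule for limiting
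subdifferentials, properties of the set of cluster points, the uniformized KL
property of \cite{bst} and a summability lemma. Zhang and Li \cite{zl} prove a
quotient rule and then invoke the abstract theorem of Attouch, Bolte and Svaiter
\cite{abs}. They need neither interiority nor convexity of the numerator, but
assume that it is locally Lipschitz on its domain. Bo\c{t}, Dao and Li \cite{bdl}
apply an abstract theorem of their own to a merit function. The most concise
form of the abstract argument known to us, due to Lewis and Tian
\cite[Theorems~5.4 and~6.5]{lt23}, also starts from a relative error estimate.

We follow instead an idea of Bolte, Daniilidis, Ley and Mazet
\cite[Section~3.4]{bdlm}, also presented in \cite[Section~4]{lt22}. They observed
that the exact proximal point method projects each iterate onto the next sublevel
set, and that the KL property bounds the distance between sublevel sets. The
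scheme \eqref{iter} is not a proximal point method for $h$. Our contribution is
the short estimate \eqref{proj}, which shows that its steps are nevertheless
almost as short as those projections. The relative error estimate, the
subdifferential calculus behind it and the recursion then all become unnecessary.

We need little background. The sublevel sets
\begin{equation}\label{level}
[h\le t]=\{x\in S: f(x)-tg(x)\le0\}
\end{equation}
are closed, so $h$ is lower semicontinuous. We write
\[
D(y,x):=g(y)-g(x)-\langle\nabla g(x),y-x\rangle,\qquad
Q_k(y):=\theta_kD(y,x^{k-1})+\frac{\|y-x^{k-1}\|^2}{2\eta_k}.
\]
Thus $D\le0$ if $g$ is concave and $D\ge0$ if $g$ is convex. If $\nabla g$ is
$L$-Lipschitz, then $|D(y,x)|\le L\|y-x\|^2$ by the mean value theorem. The next
lemma is the usual three-point inequality for a proximal step. It contains all
that we use about \eqref{iter}.

\begin{lemma}\label{lem-key}
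For every $k\ge1$ and $y\in\dom h$,
\begin{equation}\label{key}
(\theta_{k+1}-\theta_k)g(x^k)+Q_k(x^k)+\frac{\|y-x^k\|^2}{2\eta_k}
\le (h(y)-\theta_k)g(y)+Q_k(y).
\end{equation}
If $Q_k(x^k)\ge0$, then $\theta_{k+1}\le\theta_k$ and
\begin{equation}\label{keyM}
(\theta_{k+1}-\theta_k)M+\frac{\|y-x^k\|^2}{2\eta_k}
\le (h(y)-\theta_k)g(y)+Q_k(y).
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side of \eqref{key} equals
\[
m(y):=f(y)-\theta_kg(x^{k-1})-\theta_k\langle\nabla g(x^{k-1}),y-x^{k-1}\rangle
+\frac{\|y-x^{k-1}\|^2}{2\eta_k},
\]
which differs by a constant from the function minimized in \eqref{iter}. Since
$m$ is $\eta_k^{-1}$-strongly convex and $x^k$ minimizes it on the convex set
$S$, we have $m(x^k)+\|y-x^k\|^2/(2\eta_k)\le m(y)$. This is \eqref{key}. If
$Q_k(x^k)\ge0$, then $y=x^{k-1}$ gives $\theta_{k+1}\le\theta_k$, because
$m(x^{k-1})=0$. Now \eqref{keyM} follows from $g(x^k)\le M$.
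\end{proof}

\section{Convergence of the two algorithms}

The step sizes and the conclusions depend on the sign of $D$, so we take the two
kinds of denominator in turn.

\subsection{Concave denominator}

\begin{problem}\label{pr-concave}
Solve \eqref{prob} when $g$ is concave, $\nabla g$ is $L$-Lipschitz with $L>0$,
and the solution set $C:=\{x\in S:h(x)=\ol\theta\}$ is nonempty.
\end{problem}

\begin{algorithm}\label{alg-concave}
Run \eqref{iter} with $\eta_k:=1/(2L\theta_k)$. If some $\theta_k$ vanishes, then
$x^{k-1}\in C$, and we keep the iterates constant from there on.
\end{algorithm}

\begin{theorem}\label{th-concave}
Let Algorithm \ref{alg-concave} be applied to Problem \ref{pr-concave}.
\begin{enumerate}
\item[(i)] The sequence $(\theta_k)$ is nonincreasing with limit $\ol\theta$, and
for all $z\in C$ and $k\ge1$,
\[
0\le\theta_{k+1}-\ol\theta\le\theta_k-\ol\theta
\le\frac{\theta_1(M+L\|z-x^0\|^2)}{k\,g(z)}.
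\]
\item[(ii)] If $\ol\theta>0$, then $(x^k)$ converges weakly to a point of $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $z\in C$ and put $E_k:=\theta_k(M+L\|z-x^{k-1}\|^2)$. If $\theta_k>0$,
then $1/(2\eta_k)=L\theta_k$, so $0\le Q_k(y)\le L\theta_k\|y-x^{k-1}\|^2$ for
all $y$. Hence $\theta_{k+1}\le\theta_k$, and \eqref{keyM} at $y=z$ gives
\begin{equation}\label{energy}
E_{k+1}+(\theta_k-\ol\theta)g(z)\le E_k.
\end{equation}
Both facts are trivial if $\theta_k=0$. Therefore
$k(\theta_k-\ol\theta)g(z)\le\sum_{j=1}^k(\theta_j-\ol\theta)g(z)\le E_1$.

(ii) By \eqref{energy}, $(E_k)$ converges. As $\theta_k\to\ol\theta>0$, the
sequence $(\|z-x^k\|)$ converges too, for each $z\in C$. In particular $(x^k)$ is
bounded. For $t>\ol\theta$ the set \eqref{level} is closed and convex, hence
weakly closed, and it contains $x^k$ for large $k$. So every weak cluster point
lies in $\bigcap_{t>\ol\theta}[h\le t]=C$. If $z$ and $z'$ are two of them, then
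\[
2\langle x^k,z-z'\rangle=\|z'-x^k\|^2-\|z-x^k\|^2+\|z\|^2-\|z'\|^2
\]
converges. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$.
\end{proof}

\begin{remark}
This proof shortens the original one. Inequality \eqref{energy} is implicit in
\cite{bc}, and the last step is Opial's argument \cite{opial}. Summing once and
using monotonicity is a standard device, applied to a coordinate method for
ratios in \cite{yuan}. It replaces the additional weighted summation of
\cite{bc}, while \eqref{level} replaces the passage to the limit in the graph of
a subdifferential.
\end{remark}

\subsection{Convex denominator}

\begin{problem}\label{pr-convex}
Find a critical point of \eqref{prob} when $g$ is convex.
\end{problem}

\begin{algorithm}\label{alg-convex}
Run \eqref{iter} with positive step sizes such that $\liminf_{k}\eta_k>0$.
\end{algorithm}

Criticality has its usual meaning. A vector $v$ is a \emph{Fr\'echet subgradient}
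of $h$ at $x\in\dom h$ if $h(y)\ge h(x)+\langle v,y-x\rangle+o(\|y-x\|)$ as
$y\to x$. The \emph{limiting subdifferential} $\partial_Lh(x)$ consists of the
weak limits of Fr\'echet subgradients at points $x_n\to x$ with $h(x_n)\to h(x)$,
and $x$ is \emph{critical} if $0\in\partial_Lh(x)$. We use only the following
immediate consequence, valid for any function $q$ that is differentiable at $x$:
\begin{equation}\label{touch}
q\le h\text{ near }x\ \text{ and }\ q(x)=h(x)
\quad\Longrightarrow\quad\nabla q(x)\in\partial_Lh(x).
\end{equation}

\begin{theorem}\label{th-cluster}
Let Algorithm \ref{alg-convex} be applied to Problem \ref{pr-convex}.
\begin{enumerate}
\item[(i)] The sequence $(\theta_k)$ is nonincreasing with a limit
$\theta_\infty\ge0$, and $\sum_{k\ge1}\eta_k^{-1}\|x^k-x^{k-1}\|^2<+\infty$.
\item[(ii)] Every strong cluster point $\ol x$ of $(x^k)$ lies in $S\cap\dom f$
and satisfies $h(\ol x)=\theta_\infty$ and $0\in\partial_Lh(\ol x)$.
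\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $Q_k\ge0$, and \eqref{keyM} at $y=x^{k-1}$ reads
$\eta_k^{-1}\|x^k-x^{k-1}\|^2\le2M(\theta_k-\theta_{k+1})$.

(ii) Lower semicontinuity gives $h(\ol x)\le\theta_\infty$, so $\ol x\in\dom h$
and $g(\ol x)>0$. In \eqref{keyM}, drop the square on the left, replace $\eta_k$
by $\eta:=\inf_j\eta_j>0$ on the right, and pass to the limit along a subsequence
with $x^{k-1}\to\ol x$. The result is
\[
h(y)\ge q(y):=\theta_\infty-
\frac{\theta_\infty D(y,\ol x)+\|y-\ol x\|^2/(2\eta)}{g(y)}
\qquad\forall y\in\dom h.
\]
Since $q(\ol x)=\theta_\infty$ and $\nabla q(\ol x)=0$, we get
$h(\ol x)=\theta_\infty$ and, by \eqref{touch}, $0\in\partial_Lh(\ol x)$.
\end{proof}

From now on $\HH$ is finite dimensional, as in \cite[Theorem~15]{bc}.

\begin{definition}
The function $h$ has the \emph{KL property} at $\ol x\in\dom h$ if there are
$\rho,\nu>0$ and a continuous concave $\varphi:[0,\nu)\to[0,+\infty)$, with
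$\varphi(0)=0$ and with a continuous positive derivative on $(0,\nu)$, such that
$\varphi'(h(y)-h(\ol x))\|v\|\ge1$ whenever $\|y-\ol x\|<\rho$,
$0<h(y)-h(\ol x)<\nu$ and $v\in\partial_Lh(y)$. It is a \emph{KL function} if
this holds at every $\ol x$ with $\partial_Lh(\ol x)\neq\emptyset$.
\end{definition}

Given such data, put $I:=[h(\ol x),h(\ol x)+\nu)$ and
$\psi(t):=\varphi(t-h(\ol x))+t-h(\ol x)$ for $t\in I$. Then $\psi(h(\ol x))=0$,
$\psi'\ge1$ on $\inte I$, and
\begin{equation}\label{KL}
\psi'(h(y))\|v\|\ge1\quad\text{whenever }\|y-\ol x\|<\rho,\ h(y)\in\inte I,\
v\in\partial_Lh(y).
\end{equation}
The next lemma says that lower values of $h$ can be found nearby. It is a local
form of a known error bound, usually derived from Ekeland's principle (see
\cite[Theorem~2.1]{ac} and \cite[Corollary~4]{bdlm}). At the cost of a factor
$2$, one minimization over a compact set proves it.

\begin{lemma}\label{lem-near}
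Let $h$ have the KL property at $\ol x$. Suppose that $t\le h(x)$ both lie in $I$
and that $\delta:=\psi(h(x))-\psi(t)$ satisfies $\|x-\ol x\|+2\delta<\rho$. Then
there is a point $y$ with $h(y)\le t$ and $\|y-x\|\le2\delta$.
\end{lemma}

\begin{proof}
Otherwise $h>t$ on the closed ball $B$ with center $x$ and radius $2\delta$, and
in particular $\delta>0$. On the compact set $K:=B\cap[h\le h(x)]$, the lower
semicontinuous function $z\mapsto\psi(h(z))+\|z-x\|^2/(4\delta)$ attains its
minimum $\mu\le\psi(h(x))$ at some $y$. As $h(y)>t$, we have $h(y)\in\inte I$ and
$\|y-x\|<2\delta$. The function
\[
q(z):=\psi^{-1}\big(\mu-\|z-x\|^2/(4\delta)\big)
\]
is differentiable near $y$, and $q(y)=h(y)$. Moreover $q\le h$ near $y$: on $K$
by the definition of $\mu$, and on $B\setminus K$ because $q\le h(x)$. By
\eqref{touch} and \eqref{KL},
\[
1\le\psi'(h(y))\|\nabla q(y)\|=\frac{\|y-x\|}{2\delta}<1,
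\]
a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th-main}
Let Algorithm \ref{alg-convex} be applied to Problem \ref{pr-convex}, where $\HH$
is finite dimensional, $\nabla g$ is $L$-Lipschitz and $h$ is a KL function.
If $(\eta_k)$ and $(x^k)$ are bounded, then
\begin{enumerate}
\item[(a)] $\sum_{k\ge1}\|x^k-x^{k-1}\|<+\infty$;
\item[(b)] $(x^k)$ converges to a point $\ol x\in S\cap\dom f$ with
$0\in\partial_Lh(\ol x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta_k:=\theta_k-\theta_{k+1}\ge0$, $\ol\eta:=\sup_k\eta_k$ and
$G:=\sup_k\|\nabla g(x^k)\|<+\infty$. Let $y$ be any point with
$h(y)\le\theta_{k+1}$. Convexity gives $g(x^k)-g(y)\le G\|y-x^k\|$, so by
\eqref{key},
\[
Q_k(x^k)-Q_k(y)\le\Delta_kG\|y-x^k\|-\frac{\|y-x^k\|^2}{2\eta_k}
\le\frac{\eta_kG^2\Delta_k^2}{2}.
\]
Multiplying by $2\eta_k$ and using the bounds on $D$, we obtain
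\begin{equation}\label{proj}
\|x^k-x^{k-1}\|^2\le a\|y-x^{k-1}\|^2+b\Delta_k^2
\qquad\forall y\in[h\le\theta_{k+1}],
\end{equation}
where $a:=1+2\ol\eta\theta_1L$ and $b:=\ol\eta^2G^2$. Set $c:=\sqrt{4a+b}\ge2$.

Let $\ol x$ be a cluster point of $(x^k)$. By Theorem \ref{th-cluster},
$\theta_k\downarrow h(\ol x)$ and $0\in\partial_Lh(\ol x)$, so the KL property
holds at $\ol x$. Since $\theta_k\in I$ eventually and $\psi(\theta_k)\to0$,
there is an index $k$ with
\begin{equation}\label{trap}
\theta_k\in I\quad\text{and}\quad\|x^{k-1}-\ol x\|+c\,\psi(\theta_k)<\rho.
\end{equation}
For any such $k$, Lemma \ref{lem-near} applies with $x=x^{k-1}$,
$t=\theta_{k+1}$ and $\delta=\psi(\theta_k)-\psi(\theta_{k+1})$. It provides
$y\in[h\le\theta_{k+1}]$ with $\|y-x^{k-1}\|\le2\delta$. Also
$\Delta_k\le\delta$, because $\psi'\ge1$. Hence \eqref{proj} yields
\begin{equation}\label{tele}
\|x^k-x^{k-1}\|\le c\big(\psi(\theta_k)-\psi(\theta_{k+1})\big).
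\end{equation}
By the triangle inequality, \eqref{trap} then holds for $k+1$. So \eqref{tele}
holds for all large $k$, and summing it gives (a). Consequently $(x^k)$
converges, and its limit must be $\ol x$, which proves (b).
\end{proof}

\begin{remark}
(a) Theorem \ref{th-main} contains \cite[Theorem~15]{bc}, where $(\eta_k)$ is
nonincreasing and therefore bounded. That statement also requires
$\eta_1\theta_1<1/L$ and $x^k\in\inte(S\cap\dom f)$ for large $k$. Like
\cite[Theorem~10]{bc}, it asserts criticality only at interior points of
$S\cap\dom f$.

(b) The proof uses the KL property at a single point and does not use the
concavity of $\varphi$. Keeping the iterates near $\ol x$ by an induction such as
\eqref{trap} is a classical device; see, for instance, \cite{ab,abs}.
\end{remark}

\section{Future work}

The proof of Theorem \ref{th-main} suggests two questions, which we do not pursue
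here.
\begin{enumerate}
\item The upper bound on $(\eta_k)$ and the Lipschitz continuity of $\nabla g$
enter only through \eqref{proj}. How far can they be weakened?
\item Does an estimate like \eqref{proj} hold, for a suitable merit function, for
the extrapolated schemes of \cite{bdl}?
\end{enumerate}

\end{document}
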